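# One Negative Step: Optimal Depth and Exact Limits of Learned Robust Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned Robust Matrix Completion (LRMC) unfolds scaled gradient descent with soft-thresholding and learns a threshold and a step size in each layer. We determine what these two numbers can achieve. The key fact is that suitably *increasing* thresholds, followed by one *negative* step, cancel the bias of soft-thresholding. Near the solution, LRMC is therefore within one layer of the best step-size schedule that is told where the outliers are. It can be made locally contractive exactly when the clean entries determine the matrix to first order. Nonnegative steps suffice exactly when the $\ell_1$ loss is sharp. The optimal rate per layer is of order $\sqrt{\alpha\mu r}$ for $\alpha$-sparse outliers under full observation. Under random sampling it is $(\mu r/((1-\alpha)pn))^{1/3}$, up to a logarithm, among schedules that flag no clean entry. Finally, a network trained on one instance converges from spectral initialization, to infinite depth and eventually at the latter rate, for any fixed outlier fraction below one.

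## I. Introduction

Robust matrix completion (RMC) asks for a rank-$r$ matrix $X_\star\in\mathbb R^{n\times n}$, given the entries of $Y=X_\star+S_\star$ on a set $\Omega$. The set has sampling rate $p$, and the outlier matrix $S_\star$ corrupts a fraction $\alpha$ of its entries.

Cai, Kundu, Liu and Yin [1], extending [2], proposed the unfolded network LRMC. In their experiments it needs fewer iterations than scaled gradient descent (ScaledGD) [3], and it often succeeds at $\alpha=0.6$. Their theorem covers much less. It takes $p=1$ and $\alpha\le 10^{-4}/(\mu r^{3/2}\kappa)$, uses thresholds computed from the unknown $X_\star$, and gives a rate of $7/15$ at best.

This leaves three questions. How much depth can learning save? Which additional problems can it solve? Do parameters obtained from finite training data work on new instances at unlimited depth?

### A. Related work and main contributions

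The nonconvex methods of [3]–[6] converge linearly when $\alpha$ is at most of order $1/(\mu r)$. Wang and Wei [7] analyze soft-thresholding under partial observation, with one SVD per iteration. They obtain rate $\rho$ when $\alpha\le c\rho/(\kappa\mu r)^2$ and $pn\ge C\rho^{-2}\kappa^4\mu^3r^3\log n$. At fixed $\alpha$, this rate does not tend to zero with $n$. Convex programs correct dense errors with random signs [8], [9], and the factorized $\ell_1$ loss is studied in [10], [11]. Without outliers, nonconvex methods now have nearly optimal sample complexity [12].

For unfolded sparse coding, [13] proves that linear convergence is optimal among networks without false positives. Superlinear convergence is obtained in [14] with parameters that adapt to each instance. Choosing step sizes as reciprocal roots of a polynomial is classical [15]. It was connected to deep unfolding in [16], and cyclical steps were used for two-cluster spectra in [17]. Negative steps help in minimax optimization [18], and a combination of two soft thresholds gives firm shrinkage [19]. We have not seen the identity used here, in which one layer removes the bias accumulated over arbitrarily many layers.

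Our contributions are as follows.

1. We determine the best local contraction of LRMC without false positives, on any family of instances, up to one layer (Theorem 1).
2. We give necessary and sufficient conditions for local contraction, with and without negative steps (Theorem 2).
3. We find the optimal rates in the deterministic and random models, and separate them from the rate of every constant step size (Theorems 3 and 4).
4. We prove exact recovery for a network trained on one instance, under partial observation and with any outlier fraction below one (Theorem 5).

### B. Notation

The spectral, Frobenius, entrywise maximum and entrywise $\ell_1$ norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ and $\|\cdot\|_1$. A *line* is a row or a column. For a matrix $X$ with compact SVD $U\Sigma V^\top$, put $P_U=UU^\top$ and $P_V=VV^\top$, and let $X^\dagger$ be its pseudoinverse. The operator $\Pi_\Omega$ sets entries outside $\Omega$ to zero. The letters $c,C$ denote positive absolute constants.

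An *instance* is a triple $(X_\star,S_\star,\Omega)$ with $\operatorname{supp}S_\star\subseteq\Omega$. Its clean set is $\mathcal C=\Omega\setminus\operatorname{supp}S_\star$. The tangent space at $X_\star$ is $T=\{xV_\star^\top+U_\star y^\top\}$. Define
$$\mathcal P_2Z=P_{U_\star}ZP_{V_\star},\qquad \mathcal P_1=\mathcal P_T-\mathcal P_2,\qquad \mathcal P_\perp=I-\mathcal P_T,$$
$$\mathcal M(Z)=P_{U_\star}Z+ZP_{V_\star}=(\mathcal P_1+2\mathcal P_2)Z.$$
We use the Euclidean norm $\|Z\|_\star^2=\|Z\|_F^2-\frac12\|\mathcal P_2Z\|_F^2$. It satisfies $\|Z\|_\star\le\|Z\|_F\le\sqrt2\|Z\|_\star$, and $\langle Z,\mathcal M(G)\rangle_\star=\langle Z,G\rangle$ for $Z\in T$. Hence
$$\mathcal A=p^{-1}\mathcal M\,\Pi_{\mathcal C}:T\to T$$
is self-adjoint for this inner product, with spectrum in $[0,2/p]$.

## II. Proposed Approach

We keep the layers of [1] and change how their parameters are chosen.

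### A. Iterative updates

Let $\mathcal S_\zeta$ be entrywise soft-thresholding. Then $\psi_\zeta(y)=y-\mathcal S_\zeta(y)$ clips $y$ to $[-\zeta,\zeta]$. Given $X=LR^\top$, a layer with threshold $\zeta$ and step size $\eta$ computes
$$S^+=\mathcal S_\zeta(\Pi_\Omega(Y-X)),\qquad G=p^{-1}\Pi_\Omega\psi_\zeta(Y-X),$$
$$L^+=L+\eta GR(R^\top R)^{-1},\qquad R^+=R+\eta G^\top L(L^\top L)^{-1}.$$
Multiplying the factors gives
$$X^+=(X+\eta G)X^\dagger(X+\eta G).\tag{1}$$

A *cell* of depth $K$ is a list $\Theta=(\eta_j,z_j)_{j=1}^K$ with $\eta_j\in\mathbb R$ and $z_j>0$. To run it *at scale* $e$ is to apply $K$ layers with steps $\eta_j$ and thresholds $ez_j$. Its *contraction factor* on an instance is
$$\phi(\Theta)=\limsup_{e\downarrow0}\ \sup\Big\{\frac{\|X_K-X_\star\|_\star}{e}:\ \operatorname{rank}X_0=r,\ \|X_0-X_\star\|_\star\le e\Big\}.$$
If $\phi(\Theta)<\phi<1$ and $e$ is small, repeating the cell at scales $e,\phi e,\phi^2e,\dots$ gives a convergent recurrent network. A cell is *support-preserving* if, for all small $e$ and all these $X_0$, every outlier estimate is supported in $\operatorname{supp}S_\star$. The schedule analyzed in [1] also flags no clean entry.

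> **Algorithm 1 (Cancelling cell).**
> **Input:** steps $\eta_1,\dots,\eta_{K-1}\ge0$ and numbers $\omega,z_1>0$.
> 1. Set $\eta_K=-1/\omega$.
> 2. Set $z_{j+1}=(1+\omega\eta_j)z_j$ for $1\le j\le K$, so that $z_{K+1}=0$.
>
> **Output:** $(\eta_j,z_j)_{j=1}^K$.

Here is the reason for this rule. When exactly the outliers are clipped, the rescaled error obeys, to first order,
$$x_j=(I-\eta_j\mathcal A)x_{j-1}+\eta_jz_jh,\qquad h=p^{-1}\mathcal M(\operatorname{sgn}S_\star).$$
The last term is the bias of soft-thresholding. Put $w=(\omega I+\mathcal A)^{-1}h$. Substituting $h=\omega w+\mathcal Aw$ gives
$$x_j-z_{j+1}w=(I-\eta_j\mathcal A)(x_{j-1}-z_jw).\tag{2}$$
Thus the bias stays in the single term $z_{j+1}w$, and the negative step sets that term to zero.

### B. Initialization

We take $X_0$ to be the rank-$r$ truncated SVD of
$$Z_0=p^{-1}\Pi_\Omega\big(\psi_{\zeta_0}(Y)-b\mathbf 1\mathbf 1^\top\big).$$
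The scalar $b$ is our only addition to the architecture of [1]. For symmetric outlier laws one may take $b=0$.

### C. Computational complexity

Each layer costs $O(|\Omega|r+nr^2)$ operations, as in [1]. All results assume exact arithmetic.

## III. Theoretical results

The first two theorems need no incoherence, sparsity or randomness. For a bounded set $\Lambda\subset[0,\infty)$, define
$$\chi_K(\Lambda)=\inf\Big\{\sup_{\lambda\in\Lambda}|q(\lambda)|:\ \deg q\le K,\ q(0)=1\Big\}.$$
The linearization of $K$ ScaledGD steps on the clean entries alone is $q(\mathcal A)$ for such a polynomial $q$. So $\chi_K$ is the best factor available to a step-size schedule that is given the outlier locations.

**Theorem 1 (Outliers cost at most one layer).** *Take any family of instances with common $n$ and $p$, and let $\Lambda$ be the union of the spectra of their operators $\mathcal A$. Let $\phi_K$ be the infimum of the worst-case contraction factor over depth-$K$ cells that are support-preserving on the family. Then*
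$$\chi_K(\Lambda)\le\phi_K\le\chi_{K-1}(\Lambda).$$
*More precisely, let $0<\vartheta\le1/20$, $z_1=2$ and $\omega=2n/(p\vartheta)$. On every instance, Algorithm 1 is support-preserving and*
$$\phi(\Theta)\le(1+4\vartheta)\max_{\lambda\in\operatorname{spec}\mathcal A}\ \prod_{j<K}|1-\eta_j\lambda|.\tag{3}$$

**Theorem 2 (Exact limits of local recovery).** *Fix an instance, and allow all cells, support-preserving or not.*

*(a) Some cell has $\phi(\Theta)<1$ if and only if $\Pi_{\mathcal C}$ is injective on $T$.*

*(b) Some cell with nonnegative steps has $\phi(\Theta)<1$ if and only if*
$$\langle\operatorname{sgn}S_\star,Z\rangle<\|\Pi_{\mathcal C}Z\|_1\quad\text{for all }Z\in T\setminus\{0\}.\tag{4}$$

Condition (4) says that $X_\star$ is a sharp local minimizer of $\|\Pi_\Omega(Y-X)\|_1$ among rank-$r$ matrices. It fails, for example, for a constant background when most observations are too bright. Negative steps remove this barrier.

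We now specialize to the two standard models.

**Assumption 1 (Low-rank component).** Every row of $U_\star$ and $V_\star$ has norm at most $\sqrt{\mu r/n}$. Units are chosen so that the nonzero singular values of $X_\star$ lie in $[n,\kappa n]$.

**Theorem 3 (Optimal rate for sparse outliers).** *Consider instances with $p=1$ that satisfy Assumption 1 and have at most $\alpha n$ outliers per line, where $0<2\alpha\mu r<1$.*

*(a) For every $m$, one cell of depth $2m+1$ has $\phi(\Theta)\le2(2\alpha\mu r)^m$ on all these instances.*

*(b) Suppose $n/(\mu r)$ is an even integer. Every cell of depth $K\le\alpha n/40$ has $\phi(\Theta)\ge(c\sqrt{\alpha\mu r})^K$ on some instance. Every cell with a constant step size, of any depth $K$, has $\phi(\Theta)\ge9^{-K}$ on some instance. If instead $2\alpha\mu r=1$, there is an instance on which no cell contracts.*

*(c) Suppose $\alpha\mu r\le c$, and let $X_0$ have rank $r$ with $\|X_0-X_\star\|_\infty\le\alpha(2\mu r\kappa)^{-C}$. A schedule depending only on $\alpha,\mu,r,\kappa$ gives $\|X_{2k}-X_\star\|_\infty\le(C\alpha\mu r)^k$ for all $k$, whatever the outlier magnitudes.*

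Part (b) places no restriction on the thresholds or on the signs of the steps. Under the hypotheses of [1], the rate $\sqrt{2\alpha\mu r}$ in (a) is below $0.015$.

For the random model, put
$$a=1-\alpha,\qquad d=\frac{apn}{\mu r}.$$

**Theorem 4 (Optimal rate under random sampling).** *Let $\mathcal C$ contain each entry independently with probability $ap$. The outliers are arbitrary.*

*(a) Suppose $d\ge C\log n$. For every $m$ there is a support-preserving cell of depth $3m+1$ such that, for each $X_\star$ satisfying Assumption 1, with probability at least $1-n^{-11}$,*
$$\phi(\Theta)\le2\,(C\log n/d)^m.$$

*(b) Suppose $\mu\ge2$, $ap\le0.99$ and $d\ge C\log^3n$. Assume that, for each such $X_\star$, a fixed depth-$K$ cell is support-preserving with $\phi(\Theta)\le\phi$ with probability at least $1-n^{-3}$. Then $\phi\ge(c/d)^{K/3}$.*

The steps in (a) repeat the pattern $\frac1{2a},\frac1a,\frac1a$. Our last theorem is global.

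**Assumption 2 (Random outliers).** Entries are observed independently with probability $p$. The errors on $\Omega$ are independent copies of a variable $S$, independent of $\Omega$, with $\mathbb P(S=0)=a>0$. For some $\gamma\in(0,1]$ and $\Gamma\ge1$,
$$\mathbb E\big[|S|^\gamma+|S|^{-\gamma};\ S\ne0\big]\le\Gamma.$$

The law may be one-sided, may have no mean, and may have atoms heavier than the one at zero.

**Theorem 5 (Guaranteed recovery).** *Let Assumptions 1 and 2 hold, let $Q\ge2\mu r\kappa\Gamma/a$, and suppose $pn\ge Q^{C/\gamma^2}\log n$. Train the network of Section IV on one independent instance. It has $K_0=O_\gamma(\log n)$ feedforward layers, followed by a recurrent cell. With probability at least $1-n^{-10}$, no layer after initialization flags a clean entry, and every layer $k$ that ends a cell satisfies*
$$\frac{\|X_k-X_\star\|_F}{\sigma_r(X_\star)}\le2\Big(\frac{\log n}{pn}\Big)^{\gamma^2(1+\min\{k,K_0\})/48}\Big(\frac{C\log n}{d}\Big)^{(k-K_0)_+/3}.$$

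For a fixed outlier law and fixed $\mu,r,\kappa$, exact recovery thus needs $O(n\log n)$ observations. Accuracy $\varepsilon$ takes $O(1+\log(1/\varepsilon)/\log(pn/\log n))$ layers. If $pn$ is a positive power of $n$, a bounded number of layers gives any fixed inverse-polynomial accuracy.

## IV. Parameter learning

The bounds $Q,\mu,\gamma$ and the rank are given. Set
$$\epsilon=\sqrt{\frac{\log n}{pn}},\qquad \zeta_0=\epsilon^{-1/2},\qquad e_0=\epsilon^{\gamma/4},\qquad\tau=\epsilon^{\gamma^2/4}.$$

**Training.** One labelled instance from Assumption 2 reveals its errors $S'$ on its observed set $\Omega'$. We compute
$$\hat a=\frac{\#\{(i,j)\in\Omega':S'_{ij}=0\}}{pn^2},\qquad b=\frac1{pn^2}\sum_{(i,j)\in\Omega'}\psi_{\zeta_0}(S'_{ij}).$$
Let $C_1,C_2,C_3$ be large absolute constants. Put $\hat\delta^2=C_2\mu r\log n/(\hat apn)$ and $m=\lceil\log(1/\hat\delta)\rceil$.

**Feedforward part.** Use Algorithm 1 with input steps $\frac1{2\hat a},\frac1{\hat a}$ and $z_1=\omega=Q^{C_1}$. Run this depth-three cell at scales $e_t=e_0\tau^{t/2}$ for $0\le t<t_0$. Here $t_0$ is the first index with $ne_{t_0}\le n^{-C_3m/\gamma}$, and $K_0=3t_0$.

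**Recurrent part.** Use Algorithm 1 with $m$ copies of $\frac1{2\hat a},\frac1{\hat a},\frac1{\hat a}$, with $z_1=2$ and $\omega=40n/p$. Start at scale $ne_{t_0}$, and multiply the scale by $2\hat\delta^{2m}$ after each pass.

**Remark.** The recurrent rule of [1] is $\eta_k=\beta\eta_{k-1}$ with $\beta<1$. These steps are summable, so $\prod_k|1-\eta_k\lambda|$ has a positive limit unless one factor is exactly zero. By (8) below, a support-preserving network of that form has a contraction factor bounded away from zero, apart from this exception.

## V. Proofs

Write $E=X-X_\star$ and $\sigma=\sigma_r(X_\star)$. By (1), a layer acts as
$$E^+=E+\eta\mathcal M(G)+\mathcal R,\quad \mathcal R=\eta G(P_V-P_{V_\star})+\eta(P_U-P_{U_\star})G+\eta^2GX^\dagger G.\tag{5}$$
For rank-$r$ matrices $X,X'$ and $D=X-X'$, the relations $X=XX^\dagger X$ and $P_U=XX^\dagger$ give
$$\begin{aligned}\mathcal P_\perp E&=(I-P_{U_\star})EX^\dagger E(I-P_{V_\star}),\\ P_U-P_{U'}&=(I-P_{U'})DX^\dagger+\big((I-P_U)DX'^\dagger\big)^\top,\end{aligned}\tag{6}$$
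and there is a similar formula for $P_V-P_{V'}$.

### A. Proofs of Theorems 1 and 2

The *tangent model* of a cell is the recursion on $T$
$$x_j=x_{j-1}+\frac{\eta_j}p\mathcal M\big(z_j\operatorname{sgn}S_\star-\Pi_{\mathcal C}\psi_{z_j}(x_{j-1})\big).\tag{7}$$
Denote the map $x_0\mapsto x_K$ by $\Phi$. Let $s_{\min}$ be the smallest nonzero outlier magnitude, with $s_{\min}=\infty$ if there are no outliers.

**Lemma 1.** *Put $B_1=3+\sum_jz_j(1+2n|\eta_j|/p)$ and $B=8(K+1)B_1^2\prod_j(1+2|\eta_j|/p)$. Suppose $Be\le\min\{\sigma,s_{\min}\}$ and $\|E_0\|_\star\le e$. If $x_0=\mathcal P_TE_0/e$, then*
$$\|E_j/e-x_j\|_F\le Be/\sigma\qquad(0\le j\le K).$$
*Moreover, $\phi(\Theta)=\max\{\|\Phi(x)\|_\star:x\in T,\ \|x\|_\star\le1\}$.*

*Proof.* Let $\Delta_j=\|E_j/e-x_j\|_F$. By (6), $\Delta_0\le4e/\sigma$. Suppose $\Delta_{j-1}\le1$. Since (7) moves by at most $2n|\eta_j|z_j/p$ in step $j$,
$$\|E_{j-1}\|_F+ez_j\le B_1e\le\min\{\sigma/2,s_{\min}\}.$$
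So $X_{j-1}$ has rank $r$, and every outlier residual is clipped to $ez_j\operatorname{sgn}S_\star$. Also $\|\eta_jG\|_F\le B_1e$, so (6) gives $\|\mathcal R\|_F\le8B_1^2e^2/\sigma$. Clipping is 1-Lipschitz, hence
$$\Delta_j\le(1+2|\eta_j|/p)\Delta_{j-1}+8B_1^2e/\sigma.$$
Induction proves the first claim.

For $x\in T$ let $y=(\mathcal P_1+\frac12\mathcal P_2)x$. For small $e$, the matrix $(X_\star+ey)X_\star^\dagger(X_\star+ey)$ has rank $r$ and equals $X_\star+ex+O(e^2)$. Thus every point of the open unit ball of $T$ is a limit of admissible $x_0$. The second claim follows by continuity of $\Phi$. ∎

*Proof of Theorem 1.* Let the cell be support-preserving. By Lemma 1, no clean entry is clipped in (7) for $x_0$ in the unit ball. There $\Phi(x)=q(\mathcal A)x+\Phi(0)$, where $q(\lambda)=\prod_j(1-\eta_j\lambda)$. Comparing $x$ with $-x$ gives
$$\phi(\Theta)\ge\max_{\lambda\in\operatorname{spec}\mathcal A}|q(\lambda)|.\tag{8}$$
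This is the lower bound.

Now take Algorithm 1 with the stated parameters. We have $\|w\|_\star\le\|h\|_\star/\omega\le\vartheta$ and $\|\mathcal A\|_\star\le\vartheta\omega$. In particular,
$$\|I-\eta_j\mathcal A\|_\star\le1+\omega\eta_j=z_{j+1}/z_j\qquad(j<K).$$
Let $\|x_0\|_\star\le1$. If no clean entry was clipped before layer $j$, then (2) gives
$$\|x_{j-1}\|_\infty\le\sqrt2\Big(\vartheta z_j+\frac{z_j}2(1+2\vartheta)\Big)\le0.85z_j.\tag{9}$$
So none is clipped in layer $j$ either, and (2) holds throughout. The margin in (9) and Lemma 1 show that the cell is support-preserving. Since $z_{K+1}=0$,
$$x_K=(I+\mathcal A/\omega)\prod_{j<K}(I-\eta_j\mathcal A)\,(x_0-2w),$$
which proves (3).

Finally, any polynomial with $q(0)=1$ is a product of factors $1-\eta\lambda$ with $\eta\in\mathbb C$. Replacing $\eta$ by $\max\{\operatorname{Re}\eta,0\}$ does not increase the modulus of a factor on $[0,\infty)$. Optimizing the steps and letting $\vartheta\to0$ gives $\phi_K\le\chi_{K-1}(\Lambda)$. ∎

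*Proof of Theorem 2.* (a) If $\Pi_{\mathcal C}$ is injective on $T$, then $\operatorname{spec}\mathcal A\subset(0,2/p]$. Apply (3) with $\eta_j=p/2$ and large $K$. Conversely, suppose $Z\in T$ has $\|Z\|_\star=1$ and $\Pi_{\mathcal C}Z=0$. Then $\Phi(\pm Z)=\Phi(0)\pm Z$, so $\phi(\Theta)\ge1$.

(b) Suppose (4) fails at $Z$, with $\|Z\|_\star=1$. For $\eta_j\ge0$,
$$\langle Z,x_j-x_{j-1}\rangle_\star\ge\frac{\eta_jz_j}p\big(\langle\operatorname{sgn}S_\star,Z\rangle-\|\Pi_{\mathcal C}Z\|_1\big)\ge0.$$
Starting from $x_0=Z$ gives $\|x_K\|_\star\ge1$.

Suppose (4) holds. By compactness, its two sides differ by at least $c_0\|Z\|_\star$ for some $c_0>0$. On $T$ define
$$f(x)=\sum_{(i,j)\in\mathcal C}\int_0^{x_{ij}}\psi_z(t)\,dt-z\langle\operatorname{sgn}S_\star,x\rangle\ \ge\ c_0z\|x\|_\star-\frac{n^2z^2}2.$$
This function is convex and 2-smooth for $\|\cdot\|_\star$. With $z_j=z$ and $\eta_j=p/2$, recursion (7) is gradient descent on $f$ with step $1/2$. The standard bound for that method gives $f(x_K)-f(0)\le\|x_0\|_\star^2/K$. Hence $\phi(\Theta)\le c_0^{-1}(1/(Kz)+n^2z/2)$, which is below one for small $z$ and large $K$. ∎

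### B. Auxiliary lemmas

The first lemma follows directly from the scalar and matrix Bernstein inequalities [20].

**Lemma 2.** *Each of the following bounds fails with probability at most $n^{-20}$.*

*(a) Let $\mathcal C$ contain each entry independently with probability $\pi$. Let a fixed subspace $T'$ satisfy $\|\mathcal P_{T'}(e_ie_j^\top)\|_F^2\le\rho\le\pi/\log n$ for all $i,j$. Then*
$$\|\mathcal P_{T'}(\pi^{-1}\Pi_{\mathcal C}-I)\mathcal P_{T'}\|\le C\sqrt{\rho\log n/\pi}.$$

*(b) Let $\epsilon\le1$, and let $W$ have independent centered entries bounded by $s/p$, with variances at most $s^2/p$. Then $\|W\|\le Cs\epsilon n$. For a given line $\xi$ of $W$ and a vector $y$ independent of it, $|\langle\xi,y\rangle|\le Cs\epsilon n\|y\|_\infty$.*

**Lemma 3.** *Let $F_1\subset[0.9,1.1]$ and $F_2\subset[1.8,2.2]$ have measures $f_1,f_2>0$. Let $t_1,t_2\ge0$ sum to one. For all real $\eta_1,\dots,\eta_K$,*
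$$\sup_{\lambda\in F_1\cup F_2}\prod_j\min\{1,|1-\eta_j\lambda|\}\ge\big(c\min\{f_1^{t_1},f_2^{t_2}\}\big)^K.$$

*Proof.* With probability $t_i$, draw $\lambda$ uniformly from $F_i$. It suffices to bound the expected logarithm of each factor. If $|\eta|\le1/4$, the factor is at least $0.45$. Otherwise it is at least $\frac14\min\{1,|\lambda-1/\eta|\}$. The point $1/\eta$ is at distance at least $0.35$ from one of the two sets. On the other, say $F_i$, the average of $\log\min\{1,|\lambda-1/\eta|\}$ is at least $\log(f_i/2)-1$, because the worst case is an interval centered at $1/\eta$. ∎

From now on, $x\lesssim y$ means $x\le Q^Cy$, where $Q\ge2\mu r\kappa$ and Assumption 1 holds. Call $X$ *regular* if its rank is at most $r$ and every line of $E$ has Euclidean norm at most $\sqrt n/2$. Define
$$\|D\|_\sharp=\inf\{\|f\|+\|g\|:\ |D_{ij}|\le(f_i+g_j)/\sqrt n,\ f,g\ge0\}.$$
Then $\|D\|_F\le\|D\|_\sharp$ and $\sqrt n\|D\|_\infty\le\|D\|_\sharp$.

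**Lemma 4.** *Let $X,X'$ be regular and $D=X-X'$.*

*(a) We have $\sigma_r(X)\ge n/2$, $\|P_U\|_\infty\lesssim1/n$ and $\|X^\dagger\|_\infty\lesssim1/n^2$. In both the maximum and Frobenius norms, $\|P_U-P_{U'}\|\lesssim\|D\|/n$. The same holds for $P_V$. Also $\|X^\dagger-X'^\dagger\|_F\lesssim\|D\|_F/n^2$.*

*(b) If $\|E\|_\infty\lesssim e$, $|\eta|\lesssim1$, and $G$ has absolute line sums $\lesssim ne$, then $\|\mathcal R\|_\infty+\|\mathcal P_\perp E\|_\infty\lesssim e^2$.*

*(c) We have $\|D\|_\sharp\lesssim\|D\|_F$. If $\|E\|_\infty,\|E'\|_\infty\lesssim e$, then $D=D_T+D_R$, where $D_T\in T$, $\|D_T\|_F\le2\|D\|_F$ and $\|D_R\|_\sharp\lesssim e\|D\|_F$.*

*(d) For any matrices, if $|Z_{ij}|\le|W_{ij}H_{ij}|$ and $W$ has absolute line sums at most $\rho n$, then $\|ZN\|_F+\|NZ\|_F\le C\rho n\|N\|_\infty\|H\|_\sharp$.*

*Proof.* Since $\|E\|\le\|E\|_F\le n/2$, we have $\sigma_r(X)\ge n/2$. The formula $U=XV\Sigma^{-1}$ bounds the row norms of $U$ by $\lesssim n^{-1/2}$, and likewise for $V$. Part (a) now follows from (6) and Wedin's bound [21]
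$$\|X^\dagger-X'^\dagger\|_F\le C\max\{\|X^\dagger\|,\|X'^\dagger\|\}^2\|D\|_F.$$
Part (b) follows from (a), (5) and (6).

For (c), write $D=DP_V+P_{U'}\tilde D$ with $\tilde D=D(I-P_V)$, and take $D_T=DP_{V_\star}+P_{U_\star}\tilde D$. By Cauchy–Schwarz, $\|HN\|_\sharp$ and $\|NH\|_\sharp$ are at most $n\|N\|_\infty\|H\|_F$. Apply this together with (a).

For (d), Cauchy–Schwarz gives
$$\|ZN\|_F^2\le n\|N\|_\infty^2\cdot\rho n\sum_{i,j}|W_{ij}|H_{ij}^2\le2\rho^2n^2\|N\|_\infty^2\|H\|_\sharp^2.$$
The other product is symmetric. ∎

### C. Proofs of the optimal rates

*Proof of Theorem 3.* (a) Let $\Pi$ restrict to the outlier locations, and let $J(x,y)=xV_\star^\top+U_\star y^\top$, so that $JJ^*=\mathcal M$. Incoherence and sparsity give
$$\|\Pi J(x,y)\|_F\le\sqrt{\alpha\mu r}\,(\|x\|_F+\|y\|_F).$$
Thus $0\preceq\mathcal M^{1/2}\Pi\mathcal M^{1/2}\preceq\beta I$ with $\beta=2\alpha\mu r$. On $T$, the operator $\mathcal A$ is similar to $\mathcal M-\mathcal M^{1/2}\Pi\mathcal M^{1/2}$. By Weyl's inequality, its spectrum lies in $[1-\beta,1]\cup[2-\beta,2]$. There $|(1-\lambda)(1-\lambda/2)|\le\beta$. Apply (3) with $m$ copies of the steps $\frac12,1$.

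(b) Let $\ell=n/(\mu r)$. Take $X_\star$ block diagonal, with $r$ constant $\ell\times\ell$ blocks of singular value $n$, padded with zeros. For an integer $0\le t\le\alpha n/20$, let $N_t$ be a zero-one circulant of size $\ell/2$ with $t$ ones per line. Let $s\in\{\pm1\}^\ell$ be positive exactly on its first half. On the first block put
$$S_\star=\begin{pmatrix}N_t&-N_t\\-N_t&N_t\end{pmatrix},\qquad Z_1=s\mathbf 1^\top,\qquad Z_2=\mathbf 1\mathbf 1^\top,$$
and extend these matrices by zero. Summing along lines gives
$$\mathcal M(\operatorname{sgn}S_\star)=0,\qquad\mathcal AZ_i=\lambda_{i,t}Z_i,\qquad\lambda_{i,t}=i(1-2t/\ell).$$

The nonzero entries of $Z_i$ are $\pm1$. Hence $\mathbb RZ_i$ is invariant under (7) for all parameters, and a layer acts on it by $y\mapsto y-\eta_j\lambda_{i,t}\psi_{z_j}(y)$. This continuous map has three linear pieces, with slopes $1$ or $1-\eta_j\lambda_{i,t}$. One piece contains at least a third of any given interval. Following the length of the image of the unit segment, we get
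$$\phi(\Theta)\ge3^{-K}\prod_j\min\{1,|1-\eta_j\lambda_{i,t}|\}.\tag{10}$$
For a constant step, take $t=0$ and use $\max\{|1-\eta|,|1-2\eta|\}\ge1/3$.

For general steps, delete from the grid $\{\lambda_{i,t}\}_t$ every point at distance less than $i/\ell$ from some $1/\eta_j$. At most $K$ points are deleted, so at least $\alpha n/40$ remain. Let $F_i$ be the union of the intervals of radius $i/(2\ell)$ around them. It has measure at least $\alpha\mu r/40$ and lies in the range required by Lemma 3. At the center of such an interval, each factor in (10) is at least $2/3$ of its value anywhere in the interval. Lemma 3 with $t_1=t_2=1/2$ gives the bound.

If $2\alpha\mu r=1$, corrupt the two off-diagonal quarters of the first block. The nonzero tangent matrix $s\mathbf 1^\top-\mathbf 1s^\top$ vanishes on $\mathcal C$, so Theorem 2(a) applies.

(c) Take $Q=2\mu r\kappa$ and $\mathcal N(E)=\|\mathcal P_1E\|_\infty+\|\mathcal P_2E\|_\infty+\|\mathcal P_\perp E\|_\infty$. Then $\|E\|_\infty\le\mathcal N(E)\lesssim\|E\|_\infty$, and neither $I-\mathcal M/2$ nor $I-\mathcal M$ increases $\mathcal N$.

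If $\|E\|_\infty\le\zeta$, then $G=-E+Z$, where $Z$ is supported on the outliers and $\|Z\|_\infty\le2\zeta$. The absolute line sums of $Z$, and hence $\|Z\|$, are at most $2\alpha n\zeta$. Incoherence gives $\mathcal N(\mathcal MZ)\le C\alpha\mu r\zeta$.

Suppose $\mathcal N(E_0)\le e\le\alpha Q^{-C}$, and apply the steps $\frac12,1$ with threshold $2e$. By (5) and Lemma 4(b), $\mathcal N(E_1)\le2e$. Since $(I-\mathcal M)(I-\mathcal M/2)=\mathcal P_\perp$, the same estimates give
$$\mathcal N(E_2)\le C\alpha\mu r\,e+Q^Ce^2\le C'\alpha\mu r\,e.$$
Iterating proves the claim. ∎

*Proof of Theorem 4(a).* Put $\pi=ap$, $\delta_0=C\sqrt{\log n/d}$ and $\mathcal D_{ij}=\mathcal P_i(\pi^{-1}\Pi_{\mathcal C}-I)\mathcal P_j$. Lemma 2(a) on $T$, with $\rho=2\mu r/n$, bounds the whole block operator $(\mathcal D_{ij})$ by $\delta_0$. On the range of $\mathcal P_2$ we may take $\rho=(\mu r/n)^2$, which gives
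$$\|\mathcal D_{22}\|\le C\sqrt{\pi\log n}/d\le\delta_0^2.$$
The operator $\mathcal A/a$ is similar to
$$\begin{pmatrix}I+\mathcal D_{11}&\sqrt2\,\mathcal D_{12}\\ \sqrt2\,\mathcal D_{21}&2I+2\mathcal D_{22}\end{pmatrix}.$$
Each eigenvalue is within $2\delta_0$ of $1$ or of $2$. For an eigenvalue $\lambda$ near $2$, eliminating the first component of an eigenvector gives
$$(\lambda-2)x=2\mathcal D_{22}x+2\mathcal D_{21}(\lambda-1-\mathcal D_{11})^{-1}\mathcal D_{12}x,\qquad x\ne0.$$
Hence, with $\delta=C\delta_0\le1/2$,
$$\operatorname{spec}(\mathcal A/a)\subset[1-\delta,1+\delta]\cup[2-\delta^2,2+\delta^2].\tag{11}$$
On this set $|(1-\lambda/2)(1-\lambda)^2|\le\delta^2$. Apply (3). ∎

*Proof of Theorem 4(b).* We show that the two widths in (11) are attained, up to logarithms, as $X_\star$ varies.

**A family of instances.** Let $\ell=2\lfloor n/(\mu r)\rfloor$. For $|\theta|\le1/2$, define positive unit vectors in $\mathbb R^\ell$ by
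$$u_i^2=1/\ell,\qquad v_j^2=(1+(-1)^j\theta)/\ell.$$
Let $X_\star(\theta)$ have diagonal blocks $nuv^\top,nuu^\top,\dots,nuu^\top$, with $r$ blocks in all, padded with zeros. It satisfies Assumption 1.

Let $J(x,y)=xv^\top+uy^\top$ on the first block. Its range is invariant under $\mathcal A$. So every nonzero eigenvalue of $H(\theta)=\pi^{-1}J^*\Pi_{\mathcal C}J$ is an eigenvalue of $\mathcal A/a$. With $B_{ij}=\mathbf 1\{(i,j)\in\mathcal C\}/\pi$,
$$H(\theta)=\begin{pmatrix}\operatorname{diag}(\sum_jB_{ij}v_j^2)&(B_{ij}u_iv_j)\\(B_{ij}u_iv_j)^\top&\operatorname{diag}(\sum_iB_{ij}u_i^2)\end{pmatrix}.$$
Order its eigenvalues as $\lambda_1\ge\dots\ge\lambda_{2\ell}=0$. The vector $(u,-v)$ is always in the kernel. The matrix $\mathbb EH$ has eigenvalue $2$ on $g=(u,v)/\sqrt2$, and $2\ell-2$ eigenvalues equal to $1$.

Put $N=H-\mathbb EH$, $s^2=(1-\pi)/\pi\ge0.01$ and $\xi_i=\ell^{-1}\sum_j(-1)^j(B_{ij}-1)$. The $\xi_i$ are independent and centered, with $\mathbb E\xi_i^2=s^2/\ell\asymp1/d$ and $\mathbb E\xi_i^4\le C/d^2$. Let $\bar\xi$ be their average. By Lemma 2(a) and the inequalities of Markov and Chebyshev, the following hold with probability at least $3/4$, for all $\theta\in\{0,\pm\frac12\}$:
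$$\|N\|\le C\sqrt{\log n/d},\qquad\|N\|_F\le Cs,\qquad\|\xi\|^2\ge0.9s^2,\qquad\bar\xi^{\,2}\le0.1s^2/\ell.\tag{12}$$
Work on this event, and write $\Delta f=f(\frac12)+f(-\frac12)-2f(0)$.

**The top eigenvalue.** Second-order perturbation of a simple eigenvalue gives
$$\lambda_1=2+g^\top Ng+\|Ng\|^2-(g^\top Ng)^2+O(\|N\|^3).$$
From the formula for $H$, the function $g^\top Ng$ is affine in $\theta$ with slope $2\bar\xi$. The function $\|Ng\|^2$ is quadratic with leading coefficient $2\|\xi\|^2/\ell$. Since $d\ge C\log^3n$,
$$\Delta\lambda_1=\|\xi\|^2/\ell-2\bar\xi^{\,2}+O\big((\log n/d)^{3/2}\big)\ge c/d.$$
By continuity, the values of $\lambda_1$ cover an interval of length $c/d$ inside $[1.8,2.2]$.

**The bulk.** The function $\|H-I\|_F^2$ is quadratic in $\theta$ with leading coefficient $\|\xi\|^2$. Let $y(\theta)=(\lambda_i(\theta)-1)_{1<i<2\ell}$. Removing the two extreme eigenvalues gives
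$$\Delta\|y\|^2=\|\xi\|^2/2-O\big(\sqrt{\log n/d}\big)\ge s^2/4.$$
At the three values of $\theta$, the Hoffman–Wielandt inequality gives $\|y\|\le\|N\|_F\le Cs$. Therefore $\|y(\theta)-y(0)\|\ge cs$ for one of $\theta=\pm\frac12$. Some bulk eigenvalue thus covers an interval of length $cs/\sqrt\ell\ge c/\sqrt d$ inside $[0.9,1.1]$.

**Conclusion.** Let $q(\lambda)=\prod_j(1-a\eta_j\lambda)$. Call $\theta$ bad if $|q|>\phi$ at some nonzero eigenvalue of $H(\theta)$. By (8), each $\theta$ is bad with probability at most $n^{-3}$. By Fubini's theorem and Markov's inequality, some realization of $\mathcal C$ satisfies (12) and has a bad set of measure at most $2n^{-3}$.

The eigenvalues are Lipschitz in $\theta$ with constant $C/\pi\le Cn$. So the bad set removes measure at most $Cn^{-2}$ from each of the two intervals. Since $d\le n$, we have $|q|\le\phi$ on sets $F_1,F_2$ of measures at least $c/\sqrt d$ and $c/d$. Lemma 3 with $(t_1,t_2)=(\frac23,\frac13)$ finishes the proof. ∎

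### D. Proof of guaranteed recovery

By Bernstein's inequality, with probability at least $1-n^{-12}$,
$$|\hat a/a-1|\le C\sqrt{\frac{\log n}{apn^2}}\le\frac{C\log n}d,\qquad|b-\mathbb E\psi_{\zeta_0}(S)|\le C\zeta_0\epsilon.\tag{13}$$
Condition on such a training instance. The sampling hypothesis makes $\tau$ smaller than any fixed power of $1/Q$ that we need. Also $\epsilon\le e_0\le\tau$.

We use leave-one-out sequences, as in [7], [22]. Let $\bar s=\mathbb E\operatorname{sgn}S$. For each of the $2n$ lines $i$, define a sequence $X^{(i)}$ by two changes to the algorithm:

- Replace line $i$ of $Z_0$ by its expectation.
- In each application of (1), replace line $i$ of $G$ by that of $\zeta\bar s\mathbf 1\mathbf 1^\top-a\psi_\zeta(X^{(i)}-X_\star)$.

This sequence is independent of the data on line $i$. Call the state *$e$-accurate* if
$$\|X-X_\star\|_\infty\le e\quad\text{and}\quad\|X-X^{(i)}\|_F\le e\sqrt n\ \text{ for all }i.$$

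Each of the next two theorems holds with probability at least $1-n^{-12}$. They are proved in Sections V-E and V-F.

**Theorem 6 (Feedforward contraction).** *For every $t<t_0$, if the state entering feedforward cell $t$ is $e_t$-accurate, then the cell flags no clean entry and its output is $e_{t+1}$-accurate.*

**Theorem 7 (Guaranteed initialization).** *The initial state is $e_0$-accurate.*

*Proof of Theorem 5.* For $k=3t\le K_0$, these theorems give $\|E_k\|_\infty\le e_t\le\epsilon^{\gamma^2(k+1)/24}$. This is the claim for the feedforward part. Since $m\le1+\log(1/\epsilon)$, we have $K_0=O_\gamma(\log n)$.

By (11) and (13), the spectrum of $\mathcal A/\hat a$ lies in the set (11) with $\hat\delta$ in place of $\delta$. By (3), the tangent model of the recurrent cell has factor at most $1.2\hat\delta^{2m}$.

Assumption 2 and a union bound give $s_{\min}\ge n^{-14/\gamma}$ with probability at least $1-n^{-11}$. In Lemma 1 we have $B\le n^{Cm}$, while $\hat\delta^{2m}\ge n^{-m}$. Hence, at every scale $e\le n^{-C_3m/\gamma}$, the actual cell takes $\|E\|_\star\le e$ to $\|E\|_\star\le2\hat\delta^{2m}e$. By the margin in (9), it flags no clean entry.

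This statement is deterministic on the events already fixed, so it applies to all passes. It remains to note that $(2\hat\delta^{2m})^{1/(3m+1)}\le1.5\,\hat\delta^{2/3}$, by the choice of $m$. ∎

### E. Proof of feedforward contraction

*Proof of Theorem 6.* Write $e=e_t$, and let $\circ$ be the entrywise product. Define the centered matrices
$$W^0=p^{-1}\operatorname{sgn}S_\star-\bar s\mathbf 1\mathbf 1^\top,\qquad W^1=p^{-1}\mathbf 1_{\mathcal C}-a\mathbf 1\mathbf 1^\top.$$
Call an outlier *small* if its magnitude is at most $2z_3e_0$. By Assumption 2 and Chernoff's bound, every line has at most $2pn$ observations and $\lesssim\tau pn$ small outliers. We also use Lemma 2(a) on $T$, and Lemma 2(b) for the vectors that appear below. Each of those vectors is deterministic or computed from the relevant $X^{(i)}$. There are at most $n^6$ of them, so a union bound suffices.

Consider one layer, with threshold $\zeta=ez_j\lesssim e$. Suppose that $\|E\|_\infty\le\zeta$ and, for all $i$, that $\|E^{(i)}\|_\infty\le\zeta$ and $\|D^{(i)}\|_F\le2e\sqrt n$, where $D^{(i)}=X-X^{(i)}$. We claim that
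$$\big\|E^+-(I-\eta\hat a\mathcal M)E-\eta\zeta\bar s\mathcal M(\mathbf 1\mathbf 1^\top)\big\|_\infty\lesssim\tau e,\tag{14}$$
$$\big\|D^{(i)+}-(I-\eta\hat a\mathcal M)D^{(i)}\big\|_F\lesssim\tau e\sqrt n.\tag{15}$$
Under these hypotheses, no clean entry is clipped and
$$G(X)=\zeta\bar s\mathbf 1\mathbf 1^\top-aE+\zeta W^0-W^1\circ E+Z(X).$$
Here $Z(X)$ is supported on the small outliers, has entries at most $2\zeta/p$ in magnitude, and is entrywise $(1/p)$-Lipschitz. The same formula holds at $X^{(i)}$. By symmetry, take line $i$ to be a row, and abbreviate $X'=X^{(i)}$ and $D=D^{(i)}$.

**Proof of (14).** Lemma 4(b) gives $\|\mathcal R\|_\infty\lesssim e^2$. The images under $\mathcal M$ of $(\hat a-a)E$, $\zeta W^0$ and $Z(X)$ have entries $\lesssim\tau e$. These bounds use (13), Lemma 2(b) and the count of small outliers, respectively.

It remains to bound $\sum_jW^1_{ij}E_{ij}(P_{V_\star})_{jl}$. By Lemma 4(c),
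$$E=E'+xV_\star^\top+U_\star y^\top+D_R,\qquad\|x\|_F+\|y\|_F\lesssim e\sqrt n,\qquad\|D_R\|_\infty\lesssim e^2.$$
The four terms contribute as follows.

- The term $E'$ gives $\lesssim\epsilon e$, by independence and Lemma 2(b).
- The term $xV_\star^\top$ gives $\lesssim\epsilon\|x\|_F/\sqrt n\lesssim\epsilon e$. Here Lemma 2(b) is applied to the fixed vectors $((V_\star)_{jk}(P_{V_\star})_{jl})_j$.
- The term $U_\star y^\top$ gives $\lesssim e/\sqrt{pn}$ by Cauchy–Schwarz, since a row of $W^1$ has norm at most $C\sqrt{n/p}$.
- The term $D_R$ gives $\lesssim e^2$.

**Proof of (15).** First apply the original layer to both $X$ and $X'$. We have
$$G(X)-G(X')=-aD-W^1\circ D_T-W^1\circ D_R+Z(X)-Z(X').$$
After $\mathcal M$ is applied, the $D_T$ term has Frobenius norm $\lesssim\epsilon\|D\|_F$ by Lemma 2(a). The $D_R$ and $Z$ terms have norm $\lesssim\tau\|D\|_F$ by Lemma 4(c),(d). Replacing $a$ by $\hat a$ costs $\lesssim\epsilon\|D\|_F$.

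Expand the difference of the two remainders in (5) one factor at a time. In some terms, $G(X)-G(X')$ multiplies a matrix with entries $\lesssim e/n$, and Lemma 4(d) applies. In the others, a projector or a pseudoinverse changes, and we use Lemma 4(a) with $\|G\|\le2n\zeta$. Every term is $\lesssim e\|D\|_F$.

Next compare the original and modified layers at $X'$. Their matrices $G$ differ by $e_i\xi^\top$, where $\xi^\top$ is row $i$ of $\zeta W^0-W^1\circ E'+Z(X')$. Since $X'^\dagger=P_{V'}X'^\dagger P_{U'}$, the outputs differ in Frobenius norm by
$$\lesssim\|P_{V'}\xi\|+\|P_{U'}e_i\|\,\|\xi\|.$$
Each entry of $P_{V'}\xi$ is $\lesssim\tau e$, by independence, Lemma 2(b) and the count of small outliers. The second term is $\lesssim e/\sqrt p\le\epsilon e\sqrt n$. This proves (15).

**The three layers.** Index the layers of the cell by $j=1,2,3$, and put $\zeta_j=ez_j$. Define $\bar E_0=E_0$ and
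$$\bar E_j=(I-\eta_j\hat a\mathcal M)\bar E_{j-1}+\eta_j\zeta_j\bar s\mathcal M(\mathbf 1\mathbf 1^\top).$$
Let $\bar w=\bar s(\omega I+\hat a\mathcal M)^{-1}\mathcal M(\mathbf 1\mathbf 1^\top)\in T$. The computation behind (2) gives
$$\bar E_j-\zeta_{j+1}\bar w=\prod_{l\le j}(I-\eta_l\hat a\mathcal M)\,(E_0-\zeta_1\bar w).\tag{16}$$
We have $\|\bar w\|_\infty\le Q^C/\omega$ and $\zeta_j\ge\zeta_1=\omega e$. Thus $\|\bar E_{j-1}\|_\infty\le Q^C\zeta_j/\omega$ for $j\le3$. For regular iterates with $\|D^{(i)}\|_F\le2e\sqrt n$, Lemma 4(c) gives the same bound on $\|D^{(i)}\|_\infty$. These exponents do not depend on $C_1$. Choose $C_1$ so that both bounds are at most $\zeta_j/3$.

We now induct over the three layers. Estimate (14) gives $\|E_{j-1}-\bar E_{j-1}\|_\infty\lesssim\tau e$, which is at most $\zeta_j/3$. The operators $I-\mathcal M/2$ and $I-\mathcal M$ do not increase the Frobenius norm, so (15) keeps $\|D^{(i)}_{j-1}\|_F\le2e\sqrt n$. All iterates are therefore regular, and the hypotheses of (14) and (15) hold at each layer.

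Finally, $\zeta_4=0$ and
$$(I+\hat a\mathcal M/\omega)(I-\mathcal M)(I-\mathcal M/2)=\mathcal P_\perp.$$
By (16), $\bar E_3=\mathcal P_\perp E_0$. Lemma 4(b),(c) give $\|\mathcal P_\perp E_0\|_\infty\lesssim e^2$ and $\|\mathcal P_\perp D_0^{(i)}\|_F\lesssim e^2\sqrt n$. Hence $\|E_3\|_\infty$ and $\|D_3^{(i)}\|_F/\sqrt n$ are at most $Q^C\tau e\le\sqrt\tau\,e$. ∎

### F. Proof of guaranteed initialization

*Proof of Theorem 7.* Put $\epsilon_0=\epsilon^{\gamma/2}$. For $|x|\le\|X_\star\|_\infty\le\zeta_0/2$,
$$|\mathbb E\psi_{\zeta_0}(x+S)-\mathbb E\psi_{\zeta_0}(S)-x|\le|x|\,\mathbb P(|S|>\zeta_0/2)\lesssim\epsilon_0.$$
Together with (13), this gives $Z_0=X_\star+F+W$, where $\|F\|_\infty\lesssim\epsilon_0$ and $W$ has independent centered entries. Lemma 2(b) gives $\|W\|\lesssim\epsilon_0n$. Setting a line of $W$ to zero does not increase its norm. So $Z_0$ and all $Z_0^{(i)}$ are within $n/4$ of $X_\star$ in spectral norm.

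Let $\nu$ be the largest row norm of the singular vector matrices $U,V$ of $X_0$. Define $\nu_i$ in the same way for $X_0^{(i)}$. Suppose line $i$ is a row, and let $\xi^\top$ be that row of $W$. Wedin's $\sin\Theta$ theorem [21], with gap at least $n/2$, gives
$$\Delta_i:=\|P_U-P_{U^{(i)}}\|_F+\|P_V-P_{V^{(i)}}\|_F\le\frac Cn\big(\|\xi^\top V^{(i)}\|+\nu_i\|\xi\|\big).$$
By independence and Lemma 2(b), $\|\xi^\top V^{(i)}\|\lesssim\epsilon_0n\nu_i$. Thus $\Delta_i\lesssim\epsilon_0\nu_i$. Since $\nu_i\le\nu+\Delta_i$, we obtain
$$\nu_i\le2\nu,\qquad\Delta_i\lesssim\epsilon_0\nu,\qquad\|P_V\xi\|\lesssim\epsilon_0n\nu.$$

Wedin's theorem also gives $\|P_V-P_{V_\star}\|\lesssim\epsilon_0$. From
$$E_0=X_\star(P_V-P_{V_\star})+FP_V+WP_V,$$
every row of $E_0$ has norm $\lesssim\epsilon_0(\sqrt n+n\nu)$. Columns are treated in the same way.

Now $\nu$ is at most $2/n$ times the largest line norm of $X_0$. Hence $\nu\lesssim n^{-1/2}+\epsilon_0\nu$, and so $\nu\lesssim n^{-1/2}$. All lines of $E_0$ therefore have norm $\lesssim\epsilon_0\sqrt n$. The identity $E_0=E_0P_V+P_{U_\star}E_0(I-P_V)$ then gives $\|E_0\|_\infty\lesssim\epsilon_0$. Finally,
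$$\|X_0-X_0^{(i)}\|_F\le\|Z_0\|\Delta_i+\|\xi^\top V^{(i)}\|\lesssim\epsilon_0\sqrt n.$$
Since $Q^C\epsilon_0\le\epsilon^{\gamma/4}=e_0$, the state is $e_0$-accurate. ∎

## VI. Conclusion

Near the solution, not knowing the outlier locations costs LRMC at most one layer. This yields exact conditions for local recovery and the optimal rates $\sqrt{\alpha\mu r}$ and, up to a logarithm, $(\mu r/((1-\alpha)pn))^{1/3}$. One training instance is enough to attain the second rate at unlimited depth.

Some limits remain. The lower bounds of Theorems 1 and 4 concern support-preserving cells, whereas those of Theorems 2 and 3 need no such restriction. Theorem 5 depends polynomially on $\mu,r,\kappa$, and it uses an explicit training rule rather than backpropagation. We report no experiments, and have not analyzed the cancellation under rounding or dense noise.
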